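# Benign overfitting with polynomials at every degree and for every input law

Claude

*Autonomous unpublished manuscript*

**Reading guide.** Szepesvári [2026, Theorem 9.3.1] bounds the risk of a minimum-norm polynomial interpolant whose first $m$ features carry the signal. That bound needs uniform inputs and a sample size $n$ of order at least $m^2\log m$. We remove both requirements. For every atomless input law, we find a set of probability at most $m/n$ that controls all polynomials of degree below $m$, and we measure the norm of the signal on that set. The resulting interpolant has an approximation and estimation bound for every $m$, with no logarithmic loss. It is consistent whenever $m\to\infty$ and $m=o(n)$, and it attains the rate $n^{-2s/(2s+1)}$ on bounded targets of every smoothness $s>0$. The bound has one new term, which we show no estimator can avoid. We also prove that the original norm is consistent for all square-integrable targets exactly when $m=O(\sqrt n)$. Appendix A verifies the matrix conditions, and Appendix B treats the original norm.

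## 1 The question raised by the sampling condition

Let $\mu$ be an atomless probability law on $[-1,1]$. We observe $n$ i.i.d. pairs with $X_i\sim\mu$ and

$$Y_i=f^\star(X_i)+\varepsilon_i,\qquad f^\star\in L^2(\mu),\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad \mathbb E[\varepsilon_i^2\mid X_i]\le\sigma^2. \tag{1}$$

Write $\|f\|_2$ for the $L^2(\mu)$ norm, $\|\cdot\|$ for the Euclidean norm, and $f_X=(f(X_i))_{i\le n}$. Let $\mathcal F_m$ be the polynomials of degree below $m$, and let $u=(\psi_0,\dots,\psi_{m-1})^\top$ be the first $m$ orthonormal polynomials of $\mu$. Put

$$A_m(f)=\min_{g\in\mathcal F_m}\|f-g\|_2^2,\qquad \kappa(x)=\|u(x)\|^2 .$$

A target has *approximation order* $s$ if $A_m(f^\star)=O(m^{-2s})$. The letters $c,C$ denote positive constants that may change from line to line.

The interpolation block is $v=(\chi_m,\dots,\chi_{m+D-1})^\top$, where $\chi_j(\cos\theta)=\sqrt2\cos j\theta$. We always assume $D\ge16m$ and $m+D\ge n$. We use two properties of this block:

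$$D/8\le\|v(x)\|^2\le2D,\qquad \|b^\top v\|_2^2\le B\|b\|^2\quad(b\in\mathbb R^D). \tag{2}$$

The first holds for every $x\in[-1,1]$ [Szepesvári, 2026, proof of Lemma 9.B.1]. The second defines $B$, which we take as small as possible. The $\chi_j$ are orthonormal under the arcsine law, so $B\le\pi/2$ for uniform inputs and $B=O(1)$ for any bounded density. Lemma A.2 shows that $B/D\to0$ for every atomless law.

Every $f\in\mathcal F_{m+D}$ has a unique form $f=g+b^\top v$ with $g\in\mathcal F_m$. The *original rule* $\widehat f^\circ$ minimizes $\|g\|_2^2+D\|b\|^2$ subject to $f_X=\mathbf Y$. For uniform $\mu$, Szepesvári's theorem states that

$$\|\widehat f^\circ-f^\star\|_2^2\le\frac C\delta\Big(A_m(f^\star)+\frac{\sigma^2m}n+\frac{\|f^\star\|_2^2}{n^2}+\frac nD\big(\|f^\star\|_2^2+\sigma^2\big)\Big) \tag{3}$$

with probability at least $1-Cn^2/D-m\exp(-cn/m^2)-\delta$.

The exponential term comes from asking the sample to see every direction in $\mathcal F_m$. It limits the classical rate to $s>1/2$. For other input laws, the same argument needs $n$ to exceed $\sup\kappa\cdot\log m$, which can be far more restrictive. We ask:

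> Can minimum-norm interpolation achieve approximation error plus $m/n$ without any condition relating $n$ to $\kappa$?

## 2 A small set controls every polynomial

What must a norm do when the sample misses some directions? It should bound the value of a polynomial at most inputs, and bound its integrated square over the remaining ones.

**Definition 2.1 (Admissible pair).** Let $L\in[1,\infty]$, with $n/\infty=0$. An inner-product norm $\|\cdot\|_*$ on $\mathcal F_m$ and a Borel set $E\subset[-1,1]$ are *$L$-admissible* if, for every $g\in\mathcal F_m$,

$$n\int_Eg^2\,d\mu\le\|g\|_*^2,\qquad\qquad g(x)^2\le\|g\|_*^2+\frac nL\|g\|_2^2\quad\text{for all }x\notin E. \tag{4}$$

A sufficiently large norm is always admissible, but it shrinks the signal. The next lemma gives an admissible norm that essentially charges only a set of probability $m/n$.

**Lemma 2.2 (Control set).** *For all $m,n\ge1$ and $L\in[1,\infty]$, there is a set $E$ with*

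$$\mu(E)\le m/n,\qquad E\subset\{x:\kappa(x)>n/L\}, \tag{5}$$

*which is $L$-admissible together with the norm*

$$\|g\|_*^2=n\int_Eg^2\,d\mu+\frac1n\|g\|_2^2. \tag{6}$$

*Proof.* Put $a=1/n+n/L$. Over measurable $p:[-1,1]\to[0,1]$, maximize

$$\log\det\Big(aI+n\int p\,uu^\top d\mu\Big)-n\int p\,d\mu .$$

The domain is weak-$*$ compact in $L^\infty(\mu)$ and the objective is weak-$*$ continuous, so a maximizer exists. Since $\mu$ is atomless, Lyapunov's convexity theorem gives an indicator $\mathbb I_E$ with the same integrals against $1$ and $uu^\top$. This indicator is also a maximizer.

Let $S=aI+n\int_Euu^\top d\mu$ and $\tau(x)=u(x)^\top S^{-1}u(x)$. Differentiating along the segment from $\mathbb I_E$ to any feasible $p$ gives

$$\int(p-\mathbb I_E)(\tau-1)\,d\mu\le0 .$$

For $p=\mathbb I\{\tau>1\}$ the integrand is nonnegative, so it vanishes almost everywhere. After changing $E$ on a null set, we have $\{\tau>1\}\subset E\subset\{\tau\ge1\}$. Hence

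$$n\mu(E)\le n\int_E\tau\,d\mu=\operatorname{tr}\big(S^{-1}(S-aI)\big)\le m .$$

On $E$ we have $\kappa\ge a\tau>n/L$. Off $E$, Cauchy–Schwarz gives $(\beta^\top u(x))^2\le\tau(x)\,\beta^\top S\beta\le\beta^\top S\beta$, which is the second part of (4). The first part is immediate from (6). □

The set depends on $\mu,m,n,L$. It does not depend on the sample or the target.

## 3 An interpolator with no sampling condition

We keep the polynomial space and the second block of the original rule. Given an admissible pair, define

$$\widehat f=\arg\min\big\{\|f\|_{\mathcal H}:f\in\mathcal F_{m+D},\ f_X=\mathbf Y\big\},\qquad \|g+b^\top v\|_{\mathcal H}^2=\|g\|_*^2+D\|b\|^2. \tag{7}$$

This is minimum-Euclidean-norm interpolation with a fixed feature map: a $\|\cdot\|_*$-orthonormal basis of $\mathcal F_m$, followed by $D^{-1/2}v$. The constraints are feasible almost surely because the inputs are distinct.

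### 3.1 The risk bound

**Theorem 3.1 (Benign overfitting at every degree).** *There is a universal constant $C$ with the following property. Let $\mu$ be any atomless law, let $m,n\ge1$ and $L\in[1,\infty]$, and use the pair from Lemma 2.2 in (7). Under (1), for every $\delta\in(0,1)$, with probability at least*

$$1-CBn^2/D-me^{-L/16}-\delta,$$

*we have*

$$\|\widehat f-f^\star\|_2^2\le\frac C\delta\Big(A_m(f^\star)+\frac{\sigma^2m}n+\int_E(f^\star)^2d\mu+\frac{\|f^\star\|_2^2}{n^2}+\frac{\sigma^2Bn}D\Big). \tag{8}$$

The ratio $n/m^2$ in the earlier failure probability has become a free parameter $L$. Three choices are useful.

First, take $L=\infty$. The exponential term disappears for every $\mu$ and every $m$. The new term is at most $\|f^\star\|_\infty^2\,m/n$, so for bounded targets it has the order of the estimation error.

Second, take uniform inputs, $m^2\le n$ and $L=n/m^2$. Then $\kappa\le m^2$, so $E$ is empty, and (7) is the original rule with its first block multiplied by $\sqrt n$. We recover the guarantee (3), without the term $(n/D)\|f^\star\|_2^2$.

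Third, take uniform inputs, $2\le m\le n$ and $L=32\log n$. The exponential term is at most $1/n$. Bernstein's inequality for Legendre polynomials [Szegő, 1975, Theorem 7.3.3] gives

$$\kappa(x)\le2m/\sqrt{1-x^2}. \tag{9}$$

Thus $E$ lies within distance $(2Lm/n)^2$ of the endpoints. For bounded targets, the new term is $O\big((m\log n/n)^2\big)$.

We derive the theorem from a bound that holds for all admissible pairs.

**Proposition 3.2 (Risk of an admissible norm).** *For any $L$-admissible pair, with the probability stated in Theorem 3.1,*

$$\|\widehat f-f^\star\|_2^2\le\frac C\delta\Big(\min_{g\in\mathcal F_m}\Big\{\|f^\star-g\|_2^2+\frac{\|g\|_*^2}n\Big\}+\frac{\sigma^2m}n+\frac{\sigma^2Bn}D\Big).$$

Let $U$ and $V$ have rows $u(X_i)^\top$ and $v(X_i)^\top$. Define $M$ by $\|\beta^\top u\|_*^2=\beta^\top M\beta$, and set

$$G=U^\top U,\qquad H=VV^\top/D,\qquad \ell(x)=u(x)^\top(M+G)^{-1}u(x).$$

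Let $X_{n+1}\sim\mu$ be an independent test input, and let $H_+$ be the analogue of $H$ for all $n+1$ inputs. Lemma A.1 supplies an event $\mathcal G$ determined by $X_{1:n}$, and an event $\mathcal G_+$ invariant under permutations of $X_{1:n+1}$, such that

$$\begin{aligned}
&\text{on }\mathcal G:&& I/16\preceq H\preceq3I,\qquad \ell\le4\text{ off }E,\qquad \mathbb P(\mathcal G_+^c\mid X_{1:n})\le CBn/D;\\
&\text{on }\mathcal G_+:&& H_+\succeq I/16,
\end{aligned} \tag{10}$$

and $\mathbb P(\mathcal G^c)\le CBn^2/D+me^{-L/16}$. No lower bound on $G$ is required. We will use exchangeability of the training and test inputs in its place.

*Proof of Proposition 3.2.* We may assume $Bn^2\le D$, since otherwise the statement is empty. By Markov's inequality, it suffices to bound $\mathbb E[\mathbb I_{\mathcal G}\|\widehat f-f^\star\|_2^2]$ by $C$ times the expression in parentheses. The rule is linear in the responses, so $\widehat f=f_0+f_\varepsilon$, where $f_0$ is the fit to $f^\star_X$ and $f_\varepsilon$ is the fit to $\boldsymbol\varepsilon$.

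*Step 1: deterministic bounds on $\mathcal G$.* The least value of $D\|b\|^2$ subject to $Vb=z$ is $z^\top H^{-1}z\le16\|z\|^2$. For responses $z$, the first-block coefficients therefore minimize

$$\beta^\top M\beta+(z-U\beta)^\top H^{-1}(z-U\beta). \tag{11}$$

They equal $Tz$, where $Q=U^\top H^{-1}U$ and $T=(M+Q)^{-1}U^\top H^{-1}$. Since $H^{-2}\preceq16H^{-1}$ and $Q\succeq G/3$,

$$TT^\top\preceq16(M+Q)^{-1}Q(M+Q)^{-1}\preceq48(M+G)^{-1}. \tag{12}$$

Now let $f=g+b^\top v$ and $x\notin E$. We have

$$g(x)^2\le\ell(x)\big(\|g\|_*^2+\|g_X\|^2\big),\qquad \|g_X\|^2\le2\|f_X\|^2+6D\|b\|^2,\qquad (b^\top v(x))^2\le2D\|b\|^2 .$$

Together with $\ell(x)\le4$, these give

$$f(x)^2\le52\big(\|f\|_{\mathcal H}^2+\|f_X\|^2\big)\qquad(x\notin E). \tag{13}$$

*Step 2: the noise.* Given the inputs, $\boldsymbol\varepsilon$ has mean zero and covariance at most $\sigma^2I$. On $\mathcal G$, the second block of $f_\varepsilon$ has squared $L^2$ norm at most $16B\|\boldsymbol\varepsilon\|^2/D$. Its mean is at most $16\sigma^2Bn/D$. For the first block, (12) gives

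$$\mathbb E\big[\|T\boldsymbol\varepsilon\|^2\mid X_{1:n}\big]\le48\sigma^2\operatorname{tr}(M+G)^{-1}=48\sigma^2\int\ell\,d\mu .$$

By (4), $n\int_Euu^\top d\mu\preceq M$, so $\int_E\ell\,d\mu\le m/n$. Off $E$, we have $\ell\le5\ell/(1+\ell)$ on $\mathcal G$. Write $u_i=u(X_i)$ and $G_+=\sum_{i\le n+1}u_iu_i^\top$. The Sherman–Morrison formula and exchangeability yield

$$\mathbb E\frac{\ell(X_{n+1})}{1+\ell(X_{n+1})}=\mathbb E\big[u_{n+1}^\top(M+G_+)^{-1}u_{n+1}\big]=\frac{\mathbb E\operatorname{tr}\big((M+G_+)^{-1}G_+\big)}{n+1}\le\frac m{n+1}.$$

Hence $\mathbb E[\mathbb I_{\mathcal G}\|f_\varepsilon\|_2^2]\le C\sigma^2(m/n+Bn/D)$.

*Step 3: the signal.* Fix $g\in\mathcal F_m$, and put

$$r=f^\star-g,\qquad \mathcal R=\|r\|_2^2+\|g\|_*^2/n,\qquad W=\|g\|_*^2+16\|r_X\|^2 .$$

Then $\mathbb EW\le16n\mathcal R$. On $\mathcal G$, we can interpolate $f^\star_X$ by using $g$ in the first block and fitting $r_X$ with the second. Thus $\|f_0\|_{\mathcal H}^2\le W$. The polynomial $e=f_0-g$ therefore satisfies

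$$\|e\|_{\mathcal H}^2\le4W,\qquad e_X=r_X,\qquad f_0-f^\star=e-r .$$

We split $\mathbb E[\mathbb I_{\mathcal G}(f_0-f^\star)(X_{n+1})^2]$ into three cases.

(a) *The test input lies in $E$.* By (4) and (2),

$$\int_Ee^2d\mu\le2(1/n+B/D)\|e\|_{\mathcal H}^2\le CW/n .$$

Since $\|r\|_2^2\le\mathcal R$, this case contributes at most $C\mathcal R$.

(b) *The test input lies outside $E$, and $\mathcal G_+$ fails.* By (13), $e(X_{n+1})^2\le CW$. The variable $W$ depends only on $X_{1:n}$, and the conditional probability of this case is at most $CBn/D\le C/n$. Adding the contribution of $r$ again gives at most $C\mathcal R$.

(c) *The test input lies outside $E$, and $\mathcal G_+$ holds.* The reproducing kernel of $\|\cdot\|_{\mathcal H}$ is

$$k(x,y)=u(x)^\top M^{-1}u(y)+v(x)^\top v(y)/D .$$

Its matrix on all $n+1$ inputs satisfies $K_+\succeq H_+\succeq I/16$. Let $\alpha=K_+^{-1}(f^\star(X_i))_{i\le n+1}$. Then $\alpha^\top K_+\alpha$ is the least squared norm of an interpolant of these $n+1$ values. Comparing with $g$ as before,

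$$\|\alpha\|^2\le16\,\alpha^\top K_+\alpha\le16\Big(\|g\|_*^2+16\sum_{i\le n+1}r(X_i)^2\Big).$$

Because $\mathcal G_+$ is permutation invariant,

$$\mathbb E[\mathbb I_{\mathcal G_+}\alpha_{n+1}^2]=\frac{\mathbb E[\mathbb I_{\mathcal G_+}\|\alpha\|^2]}{n+1}\le C\mathcal R .$$

Eliminating $\alpha_1,\dots,\alpha_n$ from the linear system gives

$$f^\star(X_{n+1})-f_0(X_{n+1})=\gamma\,\alpha_{n+1},$$

where $\gamma$ is the Schur complement of the leading $n\times n$ block of $K_+$. This complement is the squared norm of the projection of $k(X_{n+1},\cdot)$ onto $\{f:f_X=0\}$. Therefore

$$\gamma=\max\{f(X_{n+1})^2:\|f\|_{\mathcal H}\le1,\ f_X=0\}\le52$$

by (13). This case also contributes at most $C\mathcal R$.

Combining Steps 2 and 3 and minimizing over $g$ finishes the proof. □

*Proof of Theorem 3.1.* Apply Proposition 3.2, and let $g$ be the $L^2(\mu)$ projection of $f^\star$ onto $\mathcal F_m$. By (6),

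$$\frac{\|g\|_*^2}n=\int_Eg^2d\mu+\frac{\|g\|_2^2}{n^2}\le2A_m(f^\star)+2\int_E(f^\star)^2d\mu+\frac{\|f^\star\|_2^2}{n^2}.\qquad\square$$

### 3.2 Consistency and rates

Which problems does the larger range of $m$ bring within reach?

**Corollary 3.3 (Every law and every smoothness).** *Let $\mu$ be atomless and $L=\infty$. Choose $D_n\ge16n$ so that $Bn^2/D_n\to0$. Assume (1).*

1. *If $m_n\to\infty$ and $m_n=o(n)$, then $\|\widehat f-f^\star\|_2\to0$ in probability for every $f^\star\in L^2(\mu)$.*
2. *If $f^\star$ is bounded and has approximation order $s>0$, and $m_n=\lceil n^{1/(2s+1)}\rceil$, then*
$$\|\widehat f-f^\star\|_2^2=O_{\mathbb P}\big(n^{-2s/(2s+1)}\big).$$

*Proof.* Such $D_n$ exist by Lemma A.2. The last two terms of (8) are $o(1/n)$. In the first part, $A_m(f^\star)\to0$ by density of polynomials, and $\int_E(f^\star)^2d\mu\to0$ because $\mu(E)\to0$. In the second part, the first three terms are $O(m^{-2s}+m/n)$. □

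By Jackson's theorem, the second part covers Hölder targets of every order under every atomless law. For a bounded density, $D_n=n^3$ is enough.

The control set uses knowledge of $\mu$. For Sobolev targets, which may be unbounded when $s\le1/2$, one explicit norm serves all bounded densities. Write $\|\cdot\|_{\rm u}$ for the $L^2$ norm under the uniform law.

**Corollary 3.4 (Unknown input density).** *Fix $s>0$. Use (7) with $m=\lceil n^{1/(2s+1)}\rceil$, $D=n^3$ and*

$$\|g\|_*^2=3m\|g\|_{\rm u}^2+\frac2m\|g'\|_{\rm u}^2 .$$

*Under (1), for every $\mu$ with bounded density and every $f^\star\in W^{s,2}([-1,1])$, the squared error is $O_{\mathbb P}(n^{-2s/(2s+1)})$.*

*Proof.* Integrating $(g^2)'$ gives $g(x)^2\le\|g\|_{\rm u}^2+4\|g\|_{\rm u}\|g'\|_{\rm u}\le\|g\|_*^2$. So this norm and $E=\varnothing$ are $\infty$-admissible. By Proposition 3.2, it suffices to find $g\in\mathcal F_m$ with $\|f^\star-g\|_{\rm u}=O(m^{-s})$ and $\|g'\|_{\rm u}=O(m)$.

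Let $\Pi$ be the orthogonal projection onto $\mathcal F_{m-1}$ under the uniform law. We use two standard estimates [DeVore and Lorentz, 1993, Chapters 6–7]:

- Jackson's bound $\|\phi-\Pi\phi\|_{\rm u}\le C_rm^{-r}\|\phi\|_{W^{r,2}}$ holds for $r\ge0$.
- For $s<1$, there is $F\in W^{1,2}$ with $\|f^\star-F\|_{\rm u}+\|F'\|_{\rm u}/m=O(m^{-s})$.

For $s\ge1$, take $F=f^\star$. In both cases, $\|F'-\Pi F'\|_{\rm u}=O(m^{1-s})$ and $\|F'\|_{\rm u}=O(m)$.

Set $g(x)=F(-1)+\int_{-1}^x\Pi F'$, so that $\|g'\|_{\rm u}=O(m)$. For $\|\phi\|_{\rm u}=1$, put $\Psi(x)=\int_x^1\phi$. Then

$$\langle F-g,\phi\rangle_{\rm u}=\langle F'-\Pi F',\Psi-\Pi\Psi\rangle_{\rm u}=O(m^{1-s})\cdot O(m^{-1}),$$

uniformly in $\phi$. Hence $\|F-g\|_{\rm u}=O(m^{-s})$. □

### 3.3 How far the original norm can go

Could a better analysis give Corollary 3.3 for the original rule? It can remove the logarithm from the sampling condition, but it cannot remove the condition.

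**Theorem 3.5 (Exact range of the original norm).** *Let $\mu$ be uniform, $m_n\to\infty$, $m_n\le n$ and $D_n/n^2\to\infty$.*

1. *If $m_n=O(\sqrt n)$, then $\|\widehat f^\circ-f^\star\|_2^2$ is $O_{\mathbb P}$ of the expression in parentheses in (3), uniformly over the problems (1). In particular, $\widehat f^\circ$ is consistent on each of them.*
2. *If $\limsup m_n^2/n=\infty$, there is one fixed $f^\star\in L^2(\mu)$ for which $\|\widehat f^\circ-f^\star\|_2$ is not bounded in probability, even without noise.*

Appendix B gives the proof. When $m\gg\sqrt n$, the first block can resolve individual observations near an endpoint. It then fits a close pair of inputs itself, which forces a large population norm.

## 4 Can the new term be removed?

Is the integral over $E$ a defect of our procedure? The following bounds apply to all estimators, including those that know $\mu$ and do not interpolate.

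**Proposition 4.1 (The cost of unobserved inputs).** *Let $n\ge2$, and let the responses be noiseless.*

1. *For $2\le m\le n$ and $\rho,\epsilon>0$, there is a law with bounded density such that, for every estimator $\widetilde f$, some target with $|f^\star|\le\rho$ and $A_m(f^\star)\le\epsilon$ satisfies*
$$\mathbb P\Big(\|\widetilde f-f^\star\|_2^2\ge\frac{\rho^2(m-1)}{8n}\Big)\ge\frac1{14}.$$
2. *Let $\mu$ be uniform, write $t=(1-x)/2$, and fix $t_0\in[0,1-1/n]$. There is a function $f$ supported on $t\in[t_0,t_0+1/n]$ with*
$$\|f\|_2=1,\qquad A_j(f)\le\pi^2(n^2t_0+n)/j^2\quad(j\ge1),$$
*such that every estimator has error at least $1$, with probability at least $1/8$, on one of the targets $\pm f$.*

*Proof.* For the first part, take $m$ disjoint short intervals. Spread mass $1/n$ uniformly on each of the first $m-1$, and the remaining mass on the last. Let $f^\star$ take independent uniform values $\pm\rho$ on the first $m-1$ intervals, and be zero elsewhere. Lagrange interpolation at the centers shows that $A_m(f^\star)\le\epsilon$ for all signs once the intervals are short enough.

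Let $N$ count the unsampled intervals among the first $m-1$. Since $(1-1/n)^n\ge1/4$, we have $\mathbb EN\ge(m-1)/4$. As $N\le m-1$, it follows that $\mathbb P(N\ge(m-1)/8)\ge1/7$. Reversing all signs on the unsampled intervals leaves the data unchanged and moves the target by $2\rho\sqrt{N/n}$. The squared error is therefore at least $\rho^2N/n$ with conditional probability at least $1/2$. Averaging over the signs gives the claim.

For the second part, take $f=\sqrt{2n}\sin(\pi n(t-t_0))$ on the stated interval. The derivatives $\psi_j'$ are orthogonal under $(1-x^2)\,d\mu$, with squared norms $j(j+1)$. Integration by parts and Bessel's inequality give

$$j^2A_j(f)\le\int_0^1t(1-t)\Big(\frac{df}{dt}\Big)^2dt\le\pi^2n^2(t_0+1/n).$$

The sample misses the support with probability at least $1/4$. In that case the two targets, which are at distance $2$, produce the same data. □

The first part shows that $\|f^\star\|_\infty^2m/n$ is the correct worst-case order of the new term.

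The second part concerns uniform inputs. If $\sqrt n\ll m\ll n$ and $t_0=o((m/n)^2)$, then $A_m(f)\to0$ while the error does not vanish. So no estimator satisfies (3) with the exponential term simply deleted from its probability. An added term must account for an endpoint layer of width of order $(m/n)^2$. The layer found after (9) has this width up to a factor $\log^2n$.

Finally, take $t_0=0$ and $s\le1/2$. The targets $\pm n^{-s/2}f$ belong to the class

$$\{\phi:\|\phi\|_2\le1,\ A_j(\phi)\le\pi^2j^{-2s}\text{ for all }j\ge1\}.$$

No estimator therefore has squared error $o_{\mathbb P}(n^{-s})$ uniformly on this class. Theorem 3.5 attains $O_{\mathbb P}(n^{-s})$ with $m=\lfloor\sqrt n\rfloor$. For $s<1/2$, approximation order alone thus cannot give the classical rate uniformly. A further assumption is needed, such as those in Corollaries 3.3 and 3.4.

## 5 What has been established

How do the guarantees compare?

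| | Earlier theorem | Original norm, Theorem 3.5 | Control-set norm, Theorem 3.1 |
|---|---|---|---|
| Input law | uniform | uniform | any atomless law |
| Consistency for all $L^2$ targets | $m^2\log m=o(n)$ | exactly $m=O(\sqrt n)$ | $m=o(n)$ |
| Rate $n^{-2s/(2s+1)}$ proved for bounded targets of order $s$ | $s>1/2$ | $s\ge1/2$ | $s>0$ |

We have not changed the requirement $D\gg n^2$ for uniform inputs or the factor $1/\delta$. All upper bounds are in probability.

## 6 Take-home messages

- Minimum-norm interpolation does not need a well-conditioned sample matrix for its signal features.
- A penalty on a set of probability $m/n$ is enough to control the directions that the sample misses.
- The price is the energy of the target on that set. In the worst case, every estimator pays it.

## Endnotes

1. *Shape of the set.* For $m\ge2$, the function $\tau$ in Lemma 2.2 is a polynomial of degree $2m-2$. So $E$ can be taken to be $\{\tau>1\}$, a union of at most $m$ intervals.
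2. *Other features.* The proofs of Lemma 2.2, Proposition 3.2 and Lemma A.1 use no property of polynomials beyond (2). Theorem 3.1 therefore holds for any $m$-dimensional subspace of $L^2(\mu)$ on an atomless probability space, with any second block satisfying (2). The minimum in (7) is then taken over pairs $(g,b)$, and it is feasible on $\mathcal G$.

## Bibliographical notes

The two-block construction, the Chebyshev estimates and the elimination (11) come from Szepesvári [2026], who leaves rougher targets open. The close-pair mechanism in Appendix B adapts Appendix 9.C of those notes, where it shows that the expected risk is infinite.

McRae et al. [2022] give general bounds for minimum-norm interpolation. They need the sample matrix of the leading features to concentrate, and they verify this for bounded orthonormal systems. Theorem 3.1 dispenses with this type of condition. Haas et al. [2023] obtain Sobolev rates for spiky-smooth kernels in any fixed dimension, with a factor $\log^2n$ and a density bounded above and below. In one dimension, Corollary 3.4 needs neither the logarithms nor the lower density bound. Belkin et al. [2019] attain optimal rates with singular-kernel interpolators that are not defined by a minimum norm. Wein and Wojtowytsch [2026] study minimum-coefficient-norm interpolation in standard polynomial bases. The benchmark exponent is due to Stone [1982].

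Lemma 2.2 uses the optimality condition for determinant-maximizing designs [Kiefer and Wolfowitz, 1960], in the bounded-density form studied by Fedorov [1989]. Cohen et al. [2015] prove a related fact: reweighting a few rows of a matrix bounds all its leverage scores. The exchangeability argument follows Forster and Warmuth [2002] and the analysis of ridge regression with bounded features by Mourtada and Rosasco [2022]. The leave-one-out identity in Step 3 is classical; see Rippa [1999].

Without the minimum-norm requirement, bounds of order $m/n$ under arbitrary input laws are known for truncated and other modified least-squares predictors [Mourtada et al., 2021]. The contribution here is to use a design set as the norm, which gives such a bound for an unclipped minimum-norm interpolant. We are not aware of an earlier result of this kind.

For polynomial least squares, Cohen et al. [2013] give the sufficient condition in terms of $\sup\kappa$. Adcock et al. [2019] and Xu and Zhang [2024] study the necessity of quadratic sampling for stability, with deterministic and random nodes respectively. Kane et al. [2017] show that order $m^2$ uniform samples are necessary and sufficient for robust recovery in the uniform norm. We borrow their cell-counting argument in Appendix B and their unsampled-endpoint idea in Proposition 4.1. Theorem 3.5 adds the consistency threshold for the penalized interpolant on a fixed target.

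## Appendix A Why the sample matrices satisfy the conditions

**Lemma A.1.** *For every $L$-admissible pair, there are events $\mathcal G$ and $\mathcal G_+$ as in (10), with $\mathbb P(\mathcal G^c)\le CBn^2/D+me^{-L/16}$.*

*Proof. The second block.* By (2), the diagonal entries of $H_+$ lie in $[1/8,2]$. Also, for every $x$,

$$\int\big(v(x)^\top v(y)/D\big)^2d\mu(y)\le2B/D .$$

Let $Z$ and $Z_+$ be the sums of squared off-diagonal entries of $H$ and $H_+$. Then $\mathbb EZ\le2Bn^2/D$ and $\mathbb E[Z_+-Z\mid X_{1:n}]\le4Bn/D$. Define

$$\mathcal G_1=\{Z\le2^{-9}\},\qquad \mathcal G_+=\{Z_+\le2^{-8}\}.$$

On each event, the off-diagonal part of the corresponding matrix has operator norm at most $1/16$. This gives the spectral bounds. Markov's inequality gives $\mathbb P(\mathcal G_1^c)\le CBn^2/D$, and $\mathbb P(\mathcal G_+^c\mid X_{1:n})\le CBn/D$ on $\mathcal G_1$.

*The first block.* Put $S=M+(n/L)I$. By (4), $u(x)^\top S^{-1}u(x)\le1$ off $E$. So $\ell\le4$ off $E$ on the event $\mathcal G_2=\{M+G\succeq S/4\}$. For $L=\infty$, this event is certain.

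For finite $L$, we use the matrix Chernoff bound [Tropp, 2012]. It states that if independent positive semidefinite $m\times m$ matrices have norms at most $1/L$, and the mean of their sum has least eigenvalue $\lambda$, then the sum has least eigenvalue at least $\lambda/2$ except with probability at most $me^{-\lambda L/8}$.

Apply it to the $n$ matrices $L^{-1}\mathbb I\{X_i\notin E\}S^{-1/2}u_iu_i^\top S^{-1/2}$, together with $\lceil L\rceil$ equal deterministic pieces of $S^{-1/2}MS^{-1/2}$. With $\Sigma_E=\int_Euu^\top d\mu$, the mean of the sum is

$$S^{-1/2}\big(S-(n/L)\Sigma_E\big)S^{-1/2}.$$

This is at least $I/2$, because $(n/L)\Sigma_E$ is bounded by both $M$ and $(n/L)I$. The sum itself is at most $S^{-1/2}(M+G)S^{-1/2}$. Hence $\mathbb P(\mathcal G_2^c)\le me^{-L/16}$. Take $\mathcal G=\mathcal G_1\cap\mathcal G_2$. □

**Lemma A.2.** *For every atomless $\mu$, we have $B/D\to0$ as $D\to\infty$, uniformly in $m\le D/16$.*

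*Proof.* Divide $[0,\pi]$ into $D$ equal arcs $I$, and let $\omega_D=\max_I\mu(\cos I)$. Since $\mu$ is atomless, $\omega_D\to0$. The cosine polynomial $P(\theta)=b^\top v(\cos\theta)$ has degree below $2D$, and $\int_0^\pi P^2=\pi\|b\|^2$. Therefore

$$\|b^\top v\|_2^2\le\omega_D\sum_I\max_IP^2\le\omega_D\Big(\frac D\pi\int_0^\pi P^2+2\int_0^\pi|PP'|\Big)\le14D\omega_D\|b\|^2.\qquad\square$$

## Appendix B Proof of Theorem 3.5

Here $\mu$ is uniform and $M=I$. We use the coordinates $x=\cos\theta$ and $t=(1-x)/2$, so the sample points $t_i$ are uniform on $[0,1]$. The event $\mathcal G_1$ has probability tending to one. On it, (11) and (12) hold, and the second block of $\widehat f^\circ$ has squared $L^2$ norm at most $C\|\mathbf Y\|^2/D$.

### B.1 Degrees of order at most $\sqrt n$

We claim that, for every $\delta>0$, there is $c_\delta>0$ such that $G\succeq c_\delta nI$ with probability at least $1-\delta$ for all large $n$.

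The claim implies the first part of the theorem. Let $\beta_\star^\top u$ be the projection of $f^\star$ onto $\mathcal F_m$, with residual $r$. Then

$$T\mathbf Y-\beta_\star=-(I+Q)^{-1}\beta_\star+Tr_X+T\boldsymbol\varepsilon .$$

On $\mathcal G_1\cap\{G\succeq c_\delta nI\}$, both $(I+Q)^{-1}$ and $TT^\top$ are at most $(C_\delta/n)I$. On this event, the three terms have mean squares at most constant multiples of $\|f^\star\|_2^2/n^2$, $A_m(f^\star)$ and $\sigma^2m/n$. Adding $r$ and the second block, and applying Markov's inequality, gives the result.

To prove the claim, note that increasing $m$ can only decrease the least eigenvalue of $G$. So we may take $m=\lceil a\sqrt n\rceil$ for a fixed $a\ge1$. Divide the $\theta$ interval into $16m$ cells of width $w=\pi/(16m)$. Fix a large integer $J$. Call a cell *interior* if at least $J$ cells separate it from each endpoint. The other cells lie in two end intervals of $t$-length $h=(J/m)^2$.

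A cell in position $j$ from the nearer endpoint has expected count at least $cj/a^2$. Each end interval has expected count at least $cJ^2/a^2$. The expected number of pairs in an end interval that are closer than $\eta h$ is at most $J^4\eta$. Using Chernoff's and Markov's inequalities, choose $J$ large and then $\eta\in(0,1)$ small so that, with probability at least $1-\delta$:

- every interior cell contains at least half its expected count;
- each end interval contains $p=6J$ inputs at mutual distances at least $\eta h$.

Let $g\in\mathcal F_m$. On an interior cell $I$, the factor $\sin\theta$ varies by a ratio of at most two. Bounding the oscillation of $g$ by Cauchy–Schwarz gives

$$\int_Ig^2d\mu\le\frac4n\sum_{X_i\in I}g(X_i)^2+4w^2\int_I(1-x^2)g'(x)^2d\mu .$$

The Legendre expansion gives $\int(1-x^2)g'(x)^2d\mu\le m^2\|g\|_2^2$. Since $4w^2m^2<1/4$, summing over the cells yields

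$$\tfrac34n\|g\|_2^2\le4\|g_X\|^2+2J^2\|g\|_\infty^2. \tag{14}$$

It remains to bound $\|g\|_\infty$. If the maximum of $|g|$ is attained in an interior cell, then Bernstein's inequality $|dg/d\theta|\le m\|g\|_\infty$ gives $\|g\|_\infty\le2\|g_X\|$.

Otherwise, interpolate $g$ at the $p$ separated inputs of the end interval containing the maximum. On that interval, the interpolant is at most $p\eta^{-p}\|g_X\|$ in absolute value. V. Markov's inequality gives $\|d^pg/dt^p\|_\infty\le(2m^2)^p\|g\|_\infty/p!$. The interpolation remainder is therefore at most

$$\frac{(2J^2)^p}{(p!)^2}\|g\|_\infty\le\Big(\frac{2e^2}{36}\Big)^p\|g\|_\infty\le\frac12\|g\|_\infty .$$

In both cases $\|g\|_\infty\le C_\delta\|g_X\|$, and (14) proves the claim. □

### B.2 Larger degrees

Pass to a subsequence on which $R=(m^2/n)^{1/6}\to\infty$. Note that $R^6\le n$. Set

$$h=R^4/n,\qquad d=1/(nR^4),\qquad \Omega=m/\sqrt h=Rn .$$

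*Step 1: a close pair exists.* Call $(i,j)$ *close* if $t_i\in[h,2h]$ and $t_j-t_i\in[d,2d]$. The number of close pairs has mean $1-1/n$ and second moment at most $2+Cn^3hd^2=2+o(1)$. So a close pair exists with probability at least $1/2-o(1)$.

*Step 2: the first block can separate the pair.* Given a close pair, put $p=\lfloor m/8\rfloor$ and

$$\Phi(\phi)=\Big(\frac{\sin(p\phi/2)}{p\sin(\phi/2)}\Big)^{16},\qquad q=\frac{t-t_j}{t_i-t_j}\cdot\frac{\Phi(\theta-\theta_i)+\Phi(\theta+\theta_i)}{1+\Phi(2\theta_i)} .$$

The second factor of $q$ is an even trigonometric polynomial of degree at most $8(p-1)$. Thus $q\in\mathcal F_m$, with $q(t_i)=1$ and $q(t_j)=0$.

Write $y=m|\theta-\theta_i|$. The second factor is at most $C(1+y)^{-16}$. Since $m\sqrt h\ge1$, we have $\theta\le C\sqrt h(1+y)$. It follows that

$$|dt|\le\frac{C(1+y)}\Omega|dy|,\qquad |t-t_j|\le\frac{C(1+y)^2}\Omega,\qquad |q|\le CR^3(1+y)^{-14}.$$

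Integrating these bounds gives

$$\|q\|_2^2\le\frac{CR^5}n\le\frac CR,\qquad n\,\mu\{y\le R^{1/4}\}\le CR^{-1/2},\qquad n\int_{y>R^{1/4}}q^2d\mu\le CR^{-3/2}.$$

Conditional on $t_i,t_j$, we therefore have $\sum_{l\ne i,j}q(t_l)^2\le1/R$ except with probability $CR^{-1/2}$. The expected number of close pairs that violate this inequality is $o(1)$. Hence, with probability at least $1/2-o(1)$, the event $\mathcal G_1$ holds and some close pair satisfies $\|q_X-\mathbf e_i\|^2\le1/R$. Here $\mathbf e_i$ is the $i$th coordinate vector.

*Step 3: one response has a large effect.* On this event, let $g=u^\top T\mathbf e_i$. Comparing $g$ with $q$ in (11) gives $\|g_X-\mathbf e_i\|^2\le C/R$. For large $n$, we get $g(t_i)-g(t_j)\ge1/2$. So $|dg/dt|\ge1/(4d)$ somewhere in $[h,3h]$.

By (9), $g^2\le C\Omega\|g\|_2^2$ on $[h/2,1-h/2]$. Bernstein's inequality on that interval gives $|dg/dt|^2\le C\Omega^3\|g\|_2^2$ on $[h,3h]$. Therefore

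$$\|T\mathbf e_i\|^2=\|g\|_2^2\ge\frac c{d^2\Omega^3}=\frac{cR^5}n. \tag{15}$$

*Step 4: one fixed target.* Divide $[h,2h]$ into finitely many cells of length at most $n^{-3}$. Let $f_n$ take independent uniform values $\pm\sqrt n\,R^{-9/4}$ on these cells, and be zero elsewhere. Then $\|f_n\|_2=R^{-1/4}$. Thin the subsequence until these norms are summable, and set $f^\star=\sum_nf_n$, with all signs independent. For every choice of signs, the sum converges in $L^2(\mu)$. It has finitely many nonzero terms at each point, because $h\to0$.

With probability $1-o(1)$, no cell of $f_n$ contains two of the $n$ inputs. Condition on inputs for which this and (15) hold, and on every sign except that of the cell of $f_n$ containing $t_i$. Reversing this last sign changes $T\mathbf Y$ by a vector of length at least $2cR^{1/4}$. For one of its two values, $\|T\mathbf Y\|\ge cR^{1/4}$.

Averaged over the signs, we thus have $\mathbb P(\|T\mathbf Y\|\ge cR^{1/4})\ge1/4-o(1)$ along the subsequence. By the reverse Fatou lemma, some fixed choice of signs satisfies

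$$\limsup_n\mathbb P\big(\|T\mathbf Y\|\ge cR^{1/4}\big)\ge1/4 .$$

For this target, the second block tends to zero in probability and $\|f^\star\|_2$ is finite. Hence $\|\widehat f^\circ-f^\star\|_2$ is not bounded in probability. □
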